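\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Dcon}{\stackrel{D}{\rightarrow}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{A short proof of the null distribution of the Discrete Fourier Transform
test for stationarity of a linear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test for second order stationarity of Dwivedi and Subba Rao uses the sample
covariances, at a fixed number $m$ of lags, of the discrete Fourier transform
standardised by a kernel spectral estimator. We give a short proof that its
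statistic is asymptotically $\chi^{2}_{2m}$ under the null. As in the original
theorem, the series is a linear process with $\sum_j j|\psi_j|<\infty$, a positive
spectral density and independent, identically distributed innovations with sixteen
moments. The lags must be distinct up to sign and different from $0$ and $T/2$,
modulo the sample size $T$, and the normalising variances must stay away from zero.
The main step combines the invariance of the periodogram under cyclic shifts with
the Efron--Stein inequality, and replaces the high order cumulant expansions of the
original proof. The lags may depend on $T$, and the bandwidth $b$ need only satisfy
$b\rightarrow0$ and $bT\rightarrow\infty$.

{\bf Keywords and phrases} Cyclic shift, Discrete Fourier Transform, Efron--Stein
inequality, linear time series, Portmanteau test.
\end{abstract}

\section{Introduction}

Many methods of time series analysis rely on second order stationarity, and a
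number of tests have been designed to check it. One family compares local spectral
or wavelet estimates across time (\citealp{PS69}; \citealp{SN00}; \citealp{Pap09}).
\citet{DS09} proposed a test which needs no segmentation of the data. It looks for
correlation in the discrete Fourier transform (DFT), after dividing the DFT by the
square root of an estimated spectral density. Their main result (Theorem 3.2 and
Corollary 3.1 of that paper) says that for a stationary linear process the sample
covariances of this sequence are jointly asymptotically normal, so that the test
statistic has a chi-square limit. The test was extended to vector series by
\citet{JS15} and to functional series by \citet{AD20}.

If the spectral density is known, the covariances are quadratic forms, and their
limit theory is well understood (see \citealp{GK13}, and \citealp{SR16}). The
difficulty is to show that estimating the spectral density has no effect on the
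limit. \citet{DS09} expand the random denominator to second order. They then bound
moments of products of twelve and of sixteen DFTs by sorting cumulant partitions,
and appeal to uniform consistency of the spectral estimator. For fixed lags this
requires the bandwidth to satisfy $T^{-1/2}\ll b\ll T^{-1/4}$. The corresponding
step of \citet{AD20} assumes the same range of bandwidths and cumulant conditions
of order twelve. Moments of nonlinear functions of the periodogram can also be
obtained from Edgeworth expansions, as in \citet{Fay08}.

In this paper we use a symmetry instead. Once the DFT of the data has been replaced
by that of the innovations, invariance under cyclic shifts shows that the
estimation error has mean exactly zero. It also shows that the derivative of the
error in one innovation consists of four sums of exactly orthogonal terms. The
Efron--Stein inequality turns this into a bound for the error. The only joint
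moments of DFTs that we evaluate are of orders two and four, and uniform consistency
is not needed. The argument covers all bandwidths with $b\rightarrow0$ and
$bT\rightarrow\infty$, including the usual choice $b\asymp T^{-1/5}$.

The other devices in the proof are classical. The passage to the innovations is
the decomposition of \citet{Bar55}. Bounding small ball probabilities through
characteristic functions goes back to \citet{Ess66}. Approximating a weight function
by trigonometric polynomials is the standard route to normality of weighted
periodogram sums (\citealp{Han73}; \citealp[Section 10.8]{BD91}).

In Section \ref{sec:stat} we describe the symmetry and define the test statistic.
The results are stated in Section \ref{sec:null}, where we also compare them with
the original statements. The proofs are given in the appendix. We consider the null
hypothesis only, and do not treat the separate results of \citet{DS09} on locally
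stationary alternatives.

\section{The test statistic and the motivation for the proof}\label{sec:stat}

\subsection{Motivation}

Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be real, independent, identically
distributed random variables with mean zero and variance one. Put
$\omega_k=2\pi k/T$ and
\[
Z_k=\frac1{\sqrt T}\sum_{t=1}^T\varepsilon_te^{it\omega_k}.
\]
Frequency indices and the symbol $\equiv$ are understood modulo $T$, and sums over
frequencies run over one period. The cyclic shift
$(\varepsilon_1,\ldots,\varepsilon_T)\mapsto
(\varepsilon_T,\varepsilon_1,\ldots,\varepsilon_{T-1})$ multiplies $Z_k$ by
$e^{i\omega_k}$. We say that a function of $\varepsilon_1,\ldots,\varepsilon_T$ has
\emph{type} $k$ if the shift multiplies it by $e^{i\omega_k}$. Types add under
multiplication and change sign under conjugation. Every function of
$|Z_1|,\ldots,|Z_T|$ has type $0$.

\begin{lemma}\label{lem:type}
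If $F$ and $G$ are square integrable, of types $k\not\equiv l$, then
$\Ex(F\overline G)=0$. In particular, a variable of nonzero type has mean zero.
\end{lemma}
PROOF. The shift preserves the joint distribution of the innovations, so
$\Ex(F\overline G)=e^{i(\omega_k-\omega_l)}\Ex(F\overline G)$. \hfill$\Box$

\vspace{3mm}
The error caused by estimating the spectral density will take the form
$T^{-1/2}\sum_kZ_k\overline Z_{k+r}h_k$, where $h_k$ is small and of type $0$.
Bounding it term by term loses a factor $\sqrt T$. Lemma \ref{lem:type} gives its
mean but not its variance, because all the terms have the same type $-r$. However,
differentiation in one innovation removes or inserts one DFT factor. The resulting
terms have different types and are therefore orthogonal, which recovers the factor
$\sqrt T$.

\subsection{The test statistic}

We observe $X_1,\ldots,X_T$ from the linear process
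\begin{equation}\label{eq:ma}
X_t=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\qquad\psi_j\in\mathbb R .
\end{equation}
Its transfer function is $A(\omega)=(2\pi)^{-1/2}\sum_j\psi_je^{ij\omega}$ and its
spectral density is $f=|A|^2$. The DFT and the spectral estimator are
\[
J_T(\omega_k)=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TX_te^{it\omega_k},\qquad
\widehat f_T(\omega_k)=\sum_jw_{k-j}|J_T(\omega_j)|^2 .
\]
The weights $w_j$, $-T/2<j\le T/2$, are proportional to $K(\omega_j/b)$ and sum to
one. The kernel $K$ is nonnegative and continuous on $[-1/2,1/2]$, vanishes
elsewhere and has integral one. The DFT covariance at lag $r$ is
\[
\widehat c_T(r)=\frac1T\sum_k
\frac{J_T(\omega_k)\overline{J_T(\omega_{k+r})}}
{\sqrt{\widehat f_T(\omega_k)\widehat f_T(\omega_{k+r})}} .
\]
We will see that the denominators are all positive with probability tending to one.
We write $\widetilde c_T(r)$ for the same expression with $f$ in place of
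$\widehat f_T$. Let $\kappa_4=\Ex\varepsilon_t^4-3$ and
\[
\gamma_x(\omega)=\frac{A(\omega)\overline{A(\omega+x)}}{|A(\omega)A(\omega+x)|},
\qquad
\sigma^2(x)=1+\frac{\kappa_4}2
\bigg|\frac1{2\pi}\int_0^{2\pi}\gamma_x(\omega)d\omega\bigg|^2 .
\]
Thus $\gamma_x(\omega)=\exp\{i(\phi(\omega)-\phi(\omega+x))\}$, where $\phi$ is the
phase of $A$. For a linear process, the statistic of \citet{DS09} is
\[
\mathcal T_m=T\sum_{n=1}^m\frac{|\widehat c_T(r_n)|^2}{\sigma^2(\omega_{r_n})}.
\]

\section{Sampling properties under the null}\label{sec:null}

All limits are taken as $T\rightarrow\infty$, under the following conditions.

\begin{assumption}\label{ass}
The series is given by (\ref{eq:ma}), and
\begin{itemize}
\item[(i)] $\sum_jj|\psi_j|<\infty$ and $\inf_\omega f(\omega)>0$;
\item[(ii)] $\Ex\varepsilon_t^{16}<\infty$;
\item[(iii)] $b\rightarrow0$ and $bT\rightarrow\infty$.
\end{itemize}
\end{assumption}

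For a continuous, $2\pi$-periodic, complex valued function $g$, define
\[
Q_r(g)=\frac1{\sqrt T}\sum_kg(\omega_k)Z_k\overline Z_{k+r}.
\]
Our first result reduces $\widehat c_T(r)$ to a quadratic form of this kind.

\begin{theorem}\label{thm:diff}
Under Assumption \ref{ass}, for any sequence of lags $r=r(T)\not\equiv0$,
\begin{align}
\sqrt T\,\widetilde c_T(r)-Q_r(\gamma_{\omega_r})&=O_p(T^{-1/2}),\label{eq:diff1}\\
\sqrt T\big(\widehat c_T(r)-\widetilde c_T(r)\big)
&=O_p\Big(b+\frac1{\sqrt{bT}}\Big).\label{eq:diff2}
\end{align}
\end{theorem}
PROOF. See Appendix \ref{app:diff}. \hfill$\Box$

\vspace{3mm}
The variance of the quadratic form can be written down exactly.

\begin{lemma}\label{lem:var}
Under Assumption \ref{ass}, for $r\not\equiv0$ we have $\Ex Q_r(g)=0$ and
\begin{equation}\label{eq:var}
\Ex|Q_r(g)|^2=\frac1T\sum_k\Big\{|g(\omega_k)|^2
+g(\omega_k)\overline{g(-\omega_k-\omega_r)}\Big\}
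+\kappa_4\bigg|\frac1T\sum_kg(\omega_k)\bigg|^2 .
\end{equation}
In particular, $\Ex|Q_r(\gamma_{\omega_r})|^2=2\sigma^2(\omega_r)+O(T^{-1})$.
\end{lemma}
PROOF. See Appendix \ref{app:var}. \hfill$\Box$

\vspace{3mm}
We can now state the main theorem.

\begin{theorem}\label{thm:clt}
Let Assumption \ref{ass} hold and let $m$ be fixed. Let $r_1,\ldots,r_m$ be lags,
possibly depending on $T$, such that
\begin{equation}\label{eq:lags}
\pm r_1,\ldots,\pm r_m\textrm{ are $2m$ distinct residues modulo $T$,}
\quad\textrm{and}\quad
\liminf_{T\rightarrow\infty}\min_n\sigma^2(\omega_{r_n})>0 .
\end{equation}
Then
\[
\sqrt T\bigg(\frac{\Re\widehat c_T(r_n)}{\sigma(\omega_{r_n})},
\frac{\Im\widehat c_T(r_n)}{\sigma(\omega_{r_n})}\bigg)_{n=1}^m
\Dcon\mathcal N(0,I_{2m}).
\]
\end{theorem}
PROOF. See Appendix \ref{app:clt}. \hfill$\Box$

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:clt}, $\mathcal T_m\Dcon\chi^2_{2m}$. The
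same holds if each $\sigma^2(\omega_{r_n})$ is replaced by an estimator whose error
is $o_p(1)$.
\end{corollary}
PROOF. Apply the continuous mapping theorem and Slutsky's lemma. \hfill$\Box$

\begin{remark}[The assumptions]
Assumption \ref{ass} is implied by the hypotheses of \citet[Theorem 3.2]{DS09}. We
do not use their Assumption 3.1(iv), their lower bound on $|\Re A|$, or their
condition linking the bandwidth to the lags. The bound (\ref{eq:diff2}) is that of
their Theorem 3.1 with the lag dependent term removed.

Condition (\ref{eq:lags}) excludes two degeneracies which are left implicit there.
Since $\widehat c_T(-r)=\overline{\widehat c_T(r)}$, lags which agree up to sign
cannot give independent limits. The first part of (\ref{eq:lags}) says just this,
together with their requirement $r_n\neq0,T/2$. The second part holds automatically
unless $\varepsilon_t=\pm1$ almost surely, because
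$\sigma^2(x)\ge\min\{1,\var(\varepsilon_t^2)/2\}$. It cannot simply be omitted: if
$X_t=\varepsilon_t=\pm1$, then $\sigma^2$ vanishes and $\mathcal T_m$ is undefined.
\end{remark}

\begin{remark}[Normalisations]
We have corrected the following misprints in the 2009 report. The weights appear
there as $(bT)^{-1}K(\omega_j/b)$, which lacks the factor $2\pi$ needed for
$\widehat f_T$ to estimate $f$. With that factor restored, their $\widehat c_T(r)$
is ours multiplied by a deterministic number tending to one, so Theorem
\ref{thm:clt} and Corollary \ref{cor} hold for both versions. Also, the display in
their Theorem 3.2 divides by $\sigma^2(r_n/T)$. The divisor that agrees with their
Lemma 3.1 and Corollary 3.1 is $\sigma(\omega_{r_n})$.
\end{remark}

\section{Conclusions}

For linear processes satisfying Assumption \ref{ass}, and lags satisfying
(\ref{eq:lags}), the chi-square limit of the DFT test follows from a symmetry of the
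innovations and standard inequalities. The proof also explains why undersmoothing
is unnecessary under the null. The bias and the noise of the spectral estimator are
both, up to edge effects, of type $0$, so neither can shift the mean of a covariance
at a nonzero lag. The argument uses the independence and the common distribution of
the innovations, and we make no claim for nonlinear or nonstationary series.

\appendix

\section{Appendix}

Throughout, Assumption \ref{ass} holds, $T$ is large and $r\not\equiv0$. We write
$\|\cdot\|_p$ for the $L^p$ norm of a random variable and put
\[
\alpha=b+(bT)^{-1/2},
\]
so that $T^{-1/2}\le\alpha\rightarrow0$. Constants $C$ do not depend on $T$, on the
lag, on frequency indices or on the admissible vector $z$ defined below.

We quote three general results. The first two extend to complex coefficients and
complex valued functions by taking real and imaginary parts, with
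$\var F=\Ex|F-\Ex F|^2$.
\begin{itemize}
\item[(W)] \citep{Whi60}. If $\Ex\varepsilon_t^{16}<\infty$, then for finite sums
with deterministic coefficients,
\[
\Big\|\sum_ta_t\varepsilon_t\Big\|_{16}^2\le C\sum_t|a_t|^2,\qquad
\Big\|\sum_{s,t}a_{st}\big(\varepsilon_s\varepsilon_t
-\Ex(\varepsilon_s\varepsilon_t)\big)\Big\|_8^2\le C\sum_{s,t}|a_{st}|^2 .
\]
\item[(ES)] (\citealp{ES81}; \citealp{Ste86}). A square integrable function $F$ of
independent variables $\varepsilon_1,\ldots,\varepsilon_T$ satisfies
$\var F\le\sum_{t=1}^T\Ex\,\var(F\mid\varepsilon_s,\,s\ne t)$.
\item[(B)] (A special case of \citealp{Ber73}.) Fix $M$. Let
$\zeta_{1,T},\ldots,\zeta_{T,T}$ be real, centred and $M$-dependent, with uniformly
bounded third absolute moments. If the variance of $T^{-1/2}\sum_t\zeta_{t,T}$ tends
to $\tau^2$, then this sum converges in distribution to $\mathcal N(0,\tau^2)$. (The
case $\tau=0$ is Chebyshev's inequality.)
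\end{itemize}

\subsection{Some results on the DFT and the spectral estimator}

Put $Y_k=J_T(\omega_k)/A(\omega_k)$. Substituting (\ref{eq:ma}) into the DFT and
using $e^{iT\omega_k}=1$ gives Bartlett's decomposition
\[
Y_k=Z_k+\frac1{\sqrt{2\pi T}A(\omega_k)}\sum_{j\ge1}\psi_je^{ij\omega_k}
\sum_{t=1-j}^0(\varepsilon_t-\varepsilon_{t+T})e^{it\omega_k}.
\]
Call a random vector $z\in\mathbb C^T$ \emph{admissible} if, for deterministic
$\beta_{kt}$,
\begin{equation}\label{eq:adm}
z_k=Z_k+T^{-1/2}\rho_k,\qquad\rho_k=\sum_{t\in\mathbb Z}\beta_{kt}\varepsilon_t,
\qquad\sum_t\max_k|\beta_{kt}|\le B .
\end{equation}
By Assumption \ref{ass}(i) we can fix $B\ge2$, independent of $T$, such that $Y$ is
admissible. For admissible $z$, Minkowski's inequality gives $\|\rho_k\|_{16}\le C$,
and then (W) gives $\|z_k\|_{16}\le C$.

\begin{lemma}\label{lem:avg}
Let $z$ be admissible, and let $a_k$ be deterministic with $\sum_k|a_k|\le C$ and
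$\max_k|a_k|\le C/(bT)$. Then
\[
\Big\|\sum_ka_kz_k\Big\|_{16}+\Big\|\sum_ka_k(|z_k|^2-1)\Big\|_8
+\Big\|\sum_ka_kz_k\overline z_{k+r}\Big\|_8\le C\alpha .
\]
\end{lemma}
PROOF. Replacing $z$ by $Z$ changes each norm by at most $CT^{-1/2}$. The DFT is
unitary, so for $z=Z$ the sums are centred linear or quadratic forms in the
innovations, whose coefficients have Euclidean norm
$(\sum_k|a_k|^2)^{1/2}\le C(bT)^{-1/2}$. Now apply (W). \hfill$\Box$

\vspace{3mm}
For $z\in\mathbb C^T$ define
\[
W_{kj}=w_{k-j}\frac{f(\omega_j)}{f(\omega_k)},\qquad
q_k(z)=\sum_jW_{kj}|z_j|^2,\qquad u_k(z)=\big(q_k(z)+T^{-1}\big)^{-1/2}.
\]
Then $\widehat f_T(\omega_k)=f(\omega_k)q_k(Y)$. The term $T^{-1}$ makes $u_k$ smooth
and bounded by $\sqrt T$. Since $\sum_jK(\omega_j/b)\sim bT/(2\pi)$, every row and
every column of $W$ satisfies the conditions of Lemma \ref{lem:avg}. Since $f$ is
Lipschitz, the row sums are $1+O(b)$. Hence, for admissible $z$,
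\begin{equation}\label{eq:q}
\|q_k(z)-1\|_8\le C\alpha .
\end{equation}
The next lemma takes the place of uniform consistency.

\begin{lemma}\label{lem:neg}
For every $p<\infty$ and admissible $z$, we have $\|u_k(z)\|_p\le C_p$.
\end{lemma}
PROOF. Identify $\mathbb C^T$ with $\mathbb R^{2T}$. Then $q_k=|V|^2$, where
$V=(W_{kj}^{1/2}z_j)_j=\sum_tv_t\varepsilon_t$ for deterministic vectors $v_t$. By
(\ref{eq:adm}) and (\ref{eq:q}), $|v_t|^2\le C/T$ and
$\sum_t|v_t|^2=\Ex q_k=1+O(\alpha)$. By (\ref{eq:adm}) and Parseval's identity,
$|\sum_tx_tv_t|^2\le(1+B)^2\max_jW_{kj}$ whenever $\sum_tx_t^2=1$. Thus, for a fixed
integer $n\ge1$ and large $T$, the eigenvalues $\lambda_l$ of $\sum_tv_tv_t^\top$ are
at most $1/(4n)$, and their sum is at least $1/2$.

The characteristic function $\Phi$ of $\varepsilon_t$ satisfies
$|\Phi(x)|\le e^{-x^2/4}$ on some interval $|x|\le\delta$. Let $G$ be standard normal
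in $\mathbb R^{2T}$, independent of the innovations, and put
$\xi_t=\langle G,v_t\rangle$. Evaluating $\Ex e^{i\sqrt s\langle G,V\rangle}$ in both
orders gives, for $1\le s\le\sqrt T$,
\[
\Ex e^{-sq_k/2}=\Ex\prod_t\Phi(\sqrt s\,\xi_t)
\le\Ex e^{-s\sum_t\xi_t^2/4}+\sum_t\Prob(\sqrt s\,|\xi_t|>\delta).
\]
The first term equals $\prod_l(1+s\lambda_l/2)^{-1/2}$. This is at most
$(1+s/(8n))^{-n}$, by Bernoulli's inequality
$1+s\lambda_l/2\ge(1+s/(8n))^{4n\lambda_l}$. By Markov's inequality, the second term
is at most
\[
C_ns^{n+2}\sum_t|v_t|^{2n+4}\le C_ns^{n+2}T^{-n-1}\le C_ns^{-n}.
\]
Therefore $\Prob(u_k>s)\le\Prob(q_k\le1/s)\le e^{1/2}\Ex e^{-sq_k/2}\le C_ns^{-n}$.
For $s>\sqrt T$ the event $u_k>s$ is empty. Taking $n>p$ proves the lemma.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:diff}}\label{app:diff}

Write $g_k=\gamma_{\omega_r}(\omega_k)$, so that $|g_k|=1$ and
\[
\widetilde c_T(r)=\frac1T\sum_kg_kY_k\overline Y_{k+r},\qquad
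\widehat c_T(r)=\frac1T\sum_k
\frac{g_kY_k\overline Y_{k+r}}{\sqrt{q_k(Y)q_{k+r}(Y)}} .
\]

\noindent{\bf PROOF of (\ref{eq:diff1})} Write $Y$ in the form (\ref{eq:adm}). The
difference to be bounded is
\[
T^{-1}\sum_kg_k\rho_k\overline Z_{k+r}+T^{-1}\sum_kg_kZ_k\overline\rho_{k+r}
+T^{-3/2}\sum_kg_k\rho_k\overline\rho_{k+r}.
\]
The first term is $T^{-1}\sum_t\varepsilon_t\sum_kg_k\beta_{kt}\overline Z_{k+r}$.
The $Z_k$ are orthonormal, so its $L^1$ norm is at most
$T^{-1}\sum_t(\sum_k|\beta_{kt}|^2)^{1/2}\le BT^{-1/2}$. The same bound applies to
the second term, and the third is $O(T^{-1/2})$ in $L^1$ because
$\|\rho_k\|_2\le C$. \hfill$\Box$

\vspace{3mm}
To prove (\ref{eq:diff2}) we study the smooth function
\[
\Delta(z)=\frac1{\sqrt T}\sum_kz_k\overline z_{k+r}h_k,\qquad
h_k=g_k(u_ku_{k+r}-1).
\]
For $d\in\mathbb C^T$, let $\partial_d$ be the derivative along the real line
$s\mapsto z+sd$. We have
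$\partial_du_k=-\frac12u_k^3\sum_jW_{kj}(d_j\overline z_j+\overline d_jz_j)$, and so
\begin{equation}\label{eq:grad}
\partial_d\Delta=\frac1{\sqrt T}\sum_j\Big\{
(d_j\overline z_{j+r}+\overline d_{j+r}z_j)h_j
-(d_j\overline z_j+\overline d_jz_j)S_j\Big\},
\end{equation}
where
\[
S_j=\frac12\sum_kg_kz_k\overline z_{k+r}
\big(W_{kj}u_k^3u_{k+r}+W_{k+r,j}u_ku_{k+r}^3\big).
\]
A prime will denote $\partial_{\one}$, where $\one=(1,\ldots,1)$. This is the
direction in which $Z$ moves when $\varepsilon_T$ varies. From (\ref{eq:grad}),
\begin{align}
\Delta'&=\frac1{\sqrt T}\sum_j\Big\{(z_j+\overline z_{j+r})h_j
-(z_j+\overline z_j)S_j\Big\},\label{eq:d1}\\
\Delta''&=\frac1{\sqrt T}\sum_j\Big\{2h_j-2S_j+(z_j+\overline z_{j+r})h_j'
-(z_j+\overline z_j)S_j'\Big\}.\label{eq:d2}
\end{align}

\begin{lemma}\label{lem:small}
At any admissible $z$, we have
$\|h_j\|_3+\|S_j\|_3+\|h_j'\|_4+\|S_j'\|_4\le C\alpha$.
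\end{lemma}
PROOF. We have $|u_k-1|\le u_k|q_k+T^{-1}-1|$ and
$u_k'=-u_k^3\,\Re\sum_jW_{kj}z_j$. Let $U$ be a product of at most four of the $u_k$,
repetitions allowed. Telescope $U-1$ and apply the product rule to $U'$. Then
(\ref{eq:q}), Lemmas \ref{lem:avg} and \ref{lem:neg} and H\"older's inequality give
\[
\|U-1\|_6+\|U'\|_8\le C\alpha .
\]
This bounds $h_j$ and $h_j'$. Next, $S_j$ is the sum of two expressions
$S=\sum_ka_kz_k\overline z_{k+r}U_k$, with $U_k$ such a product and $a_k$ as in Lemma
\ref{lem:avg}. For each of them,
\begin{align*}
S&=\sum_ka_kz_k\overline z_{k+r}+\sum_ka_kz_k\overline z_{k+r}(U_k-1),\\
S'&=\sum_ka_k(z_k+\overline z_{k+r})
+\sum_ka_k\big\{(z_k+\overline z_{k+r})(U_k-1)+z_k\overline z_{k+r}U_k'\big\}.
\end{align*}
In each line Lemma \ref{lem:avg} bounds the first sum. The second is bounded term by
term by H\"older's inequality, using $\|z_k\|_{16}\le C$ together with
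$\frac18+\frac16\le\frac13$, $\frac1{16}+\frac16\le\frac14$ and
$\frac18+\frac18=\frac14$. \hfill$\Box$

\vspace{3mm}
The following lemma is the main step.

\begin{lemma}\label{lem:main}
We have $\|\Delta(Z)\|_2\le C\alpha$.
\end{lemma}
PROOF. The variable $F=\Delta(Z)$ has type $-r$, so $\Ex F=0$. The shift permutes the
innovations cyclically and multiplies $F$ by a constant of modulus one. Hence the $T$
terms in (ES) are equal, and
\[
\Ex|F|^2\le T\,\Ex\,\var(F\mid\varepsilon_1,\ldots,\varepsilon_{T-1})
=T\,\Ex\,\var(F^*\mid\varepsilon_1,\ldots,\varepsilon_T),
\]
where $F^*$ is $F$ with $\varepsilon_T$ replaced by its independent copy
$\varepsilon_0$. Put $\eta=\varepsilon_0-\varepsilon_T$. Then
$F^*=\Delta(Z+T^{-1/2}\eta\one)$, and Taylor's formula gives
\[
F^*=F+\frac{\eta}{\sqrt T}\Delta'(Z)+\frac RT,\qquad
R=\eta^2\int_0^1(1-s)\Delta''(Z+sT^{-1/2}\eta\one)\,ds .
\]
Given $\varepsilon_1,\ldots,\varepsilon_T$, both $F$ and $\Delta'(Z)$ are constant
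and $\eta$ has variance one. Therefore
\begin{equation}\label{eq:es}
\Ex|F|^2\le2\|\Delta'(Z)\|_2^2+2T^{-1}\|R\|_2^2 .
\end{equation}

At $z=Z$, the variable $h_j$ has type $0$ and $S_j$ has type $-r$. The four families
\[
\{Z_jh_j\},\qquad\{\overline Z_{j+r}h_j\},\qquad\{Z_jS_j\},\qquad
\{\overline Z_jS_j\}
\]
in (\ref{eq:d1}) thus have types $j$, $-j-r$, $j-r$ and $-j-r$. By Lemma
\ref{lem:type}, the $T$ members of each family are orthogonal. By Lemma
\ref{lem:small}, each member has $L^2$ norm at most $C\alpha$. It follows that
$\|\Delta'(Z)\|_2\le C\alpha$.

For $R$ the triangle inequality is enough. The vectors $Z+sT^{-1/2}\eta\one$,
$0\le s\le1$, are admissible and $\|\eta^2\|_8\le C$. Since
$\frac18+\frac13\le\frac12$ and $\frac18+\frac1{16}+\frac14\le\frac12$, Lemma
\ref{lem:small} shows that $\eta^2$ times each expression in braces in (\ref{eq:d2})
has $L^2$ norm at most $C\alpha$. Hence $\|R\|_2\le C\sqrt T\alpha$, and
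(\ref{eq:es}) completes the proof. \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of (\ref{eq:diff2})} Write $Y=Z+T^{-1/2}\rho$. The vectors
$Z+sT^{-1/2}\rho$, $0\le s\le1$, are admissible. Bounding (\ref{eq:grad}) term by
term with Lemma \ref{lem:small}, we obtain
\[
\|\Delta(Y)-\Delta(Z)\|_1\le
\frac1{\sqrt T}\int_0^1\big\|(\partial_\rho\Delta)(Z+sT^{-1/2}\rho)\big\|_1ds
\le C\alpha .
\]
Together with Lemma \ref{lem:main}, this gives $\Delta(Y)=O_p(\alpha)$.

It remains to remove the term $T^{-1}$ from $u_k=u_k(Y)$. By Lemma \ref{lem:neg} with
$p=4$ and a union bound, the event $\max_ku_k^2\le T/2$ has probability
$1-O(T^{-1})$. On this event every $q_k$ is positive and
$q_k^{-1/2}=u_k(1-u_k^2/T)^{-1/2}$, so
\[
\big|\sqrt T\big(\widehat c_T(r)-\widetilde c_T(r)\big)-\Delta(Y)\big|
\le CT^{-3/2}\sum_k|Y_kY_{k+r}|\,u_ku_{k+r}(u_k^2+u_{k+r}^2).
\]
By Lemma \ref{lem:neg}, the right hand side has expectation $O(T^{-1/2})$.
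\hfill$\Box$

\subsection{The variance of the quadratic form}\label{app:var}

{\bf PROOF of Lemma \ref{lem:var}} The mean is zero because $Q_r(g)$ has type $-r$.
The moment $\Ex(\varepsilon_{t_1}\varepsilon_{t_2}\varepsilon_{t_3}\varepsilon_{t_4})$
is the sum over the three pairings of products of covariances, plus $\kappa_4$ when
all four times agree. As $r\not\equiv0$, this gives
\[
\Ex(Z_k\overline Z_{k+r}\overline Z_lZ_{l+r})
=I(l\equiv k)+I(l\equiv-k-r)+\kappa_4/T,
\]
and (\ref{eq:var}) follows. For the last claim, note that $|\gamma_x|=1$, and that
$\gamma_x(-\omega-x)=\gamma_x(\omega)$ because $A(-\omega)=\overline{A(\omega)}$.
Moreover $\gamma_x$ is Lipschitz uniformly in $x$, so its Riemann sums have error
$O(T^{-1})$. \hfill$\Box$

\subsection{Asymptotic normality}\label{app:clt}

{\bf PROOF of Theorem \ref{thm:clt}} It suffices to show that every subsequence has a
further subsequence along which the conclusion holds. Taking $0<r_n<T$, we may
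therefore assume that $\omega_{r_n}\rightarrow x_n$ for each $n$.

For continuous periodic functions $\mathbf g=(g^{(1)},\ldots,g^{(m)})$, put
$L_T(\mathbf g)=\Re\sum_nQ_{r_n}(g^{(n)})$. By (\ref{eq:lags}), the variables
$Q_{r_n}(g^{(n)})$ and their conjugates have $2m$ distinct types. Lemma
\ref{lem:type} gives
\[
\var L_T(\mathbf g)=\frac12\sum_n\Ex|Q_{r_n}(g^{(n)})|^2 .
\]
The Riemann sums in (\ref{eq:var}) converge, so this variance has a limit
$\tau^2(\mathbf g)$. We claim that
\begin{equation}\label{eq:L}
L_T(\mathbf g)\Dcon\mathcal N(0,\tau^2(\mathbf g)).
\end{equation}
The map $L_T$ is additive, and (\ref{eq:var}) gives
\begin{equation}\label{eq:cont}
\|L_T(\mathbf g)\|_2\le C\max_n\sup_\omega|g^{(n)}(\omega)| .
\end{equation}
Hence the set of $\mathbf g$ satisfying (\ref{eq:L}) is closed under uniform limits,
and we need only consider trigonometric polynomials, of degree at most $H$ say.
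Summing over $k$ in the definition of $Q_r$ gives, for $|l|\le H<T$,
\[
Q_r(e^{il\,\cdot})=\frac1{\sqrt T}\sum_{t=1}^T
\big(\varepsilon_t\varepsilon_{t-l}-I(l=0)\big)e^{-it\omega_r},
\]
where $t-l$ is reduced modulo $T$ to $\{1,\ldots,T\}$, and we have used
$\sum_te^{-it\omega_r}=0$. Omitting this reduction alters at most $H$ terms. Thus, up
to $O(T^{-1/2})$ in $L^2$, $L_T(\mathbf g)$ is $T^{-1/2}$ times a sum of centred,
$2H$-dependent variables with bounded third absolute moments. Now (B) gives
(\ref{eq:L}).

Finally, take $g^{(n)}=\overline\theta_n\gamma_{x_n}$ with $\theta_n\in\mathbb C$.
Since $\gamma_{\omega_{r_n}}\rightarrow\gamma_{x_n}$ uniformly, Theorem
\ref{thm:diff} and (\ref{eq:cont}) give
\[
\sqrt T\sum_n\big\{\Re\theta_n\,\Re\widehat c_T(r_n)
+\Im\theta_n\,\Im\widehat c_T(r_n)\big\}=L_T(\mathbf g)+o_p(1),
\]
and Lemma \ref{lem:var} gives $\tau^2(\mathbf g)=\sum_n|\theta_n|^2\sigma^2(x_n)$. By
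the Cram\'er--Wold device, the real and imaginary parts of the
$\sqrt T\,\widehat c_T(r_n)$ converge jointly to independent centred normal variables
with variances $\sigma^2(x_n)$. Since
$\sigma(\omega_{r_n})\rightarrow\sigma(x_n)>0$, the theorem follows. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Aue and van Delft(2020)]{AD20}
Aue, A. and van Delft, A. (2020). Testing for stationarity of functional time series
in the frequency domain. \emph{Ann. Statist.} 48, 2505--2547. arXiv:1701.01741.

\bibitem[Bartlett(1955)]{Bar55}
Bartlett, M. S. (1955). \emph{An Introduction to Stochastic Processes}. Cambridge
University Press.

\bibitem[Berk(1973)]{Ber73}
Berk, K. N. (1973). A central limit theorem for $m$-dependent random variables with
unbounded $m$. \emph{Ann. Probab.} 1, 352--354.

\bibitem[Brockwell and Davis(1991)]{BD91}
Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods},
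2nd ed. Springer.

\bibitem[Dwivedi and Subba Rao(2009)]{DS09}
Dwivedi, Y. and Subba Rao, S. (2009). A test for second order stationarity of a time
series based on the Discrete Fourier Transform (Technical Report). arXiv:0911.4744.
Journal version: \emph{J. Time Ser. Anal.} 32 (2011), 68--91. Statement numbers refer
to the 2009 report.

\bibitem[Efron and Stein(1981)]{ES81}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
\emph{Ann. Statist.} 9, 586--596.

\bibitem[Esseen(1966)]{Ess66}
Esseen, C. G. (1966). On the Kolmogorov--Rogozin inequality for the concentration
function. \emph{Z. Wahrsch. Verw. Gebiete} 5, 210--216.

\bibitem[Fa\"y(2008)]{Fay08}
Fa\"y, G. (2008). Moment bounds for non-linear functionals of the periodogram.
arXiv:0807.5096.

\bibitem[Giraitis and Koul(2013)]{GK13}
Giraitis, L. and Koul, H. L. (2013). On asymptotic distributions of weighted sums of
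periodograms. \emph{Bernoulli} 19, 2389--2413.

\bibitem[Hannan(1973)]{Han73}
Hannan, E. J. (1973). The asymptotic theory of linear time-series models.
\emph{J. Appl. Probab.} 10, 130--145.

\bibitem[Jentsch and Subba Rao(2015)]{JS15}
Jentsch, C. and Subba Rao, S. (2015). A test for second order stationarity of a
multivariate time series. \emph{J. Econometrics} 185, 124--161.

\bibitem[Paparoditis(2009)]{Pap09}
Paparoditis, E. (2009). Testing temporal constancy of the spectral structure of a
time series. \emph{Bernoulli} 15, 1190--1221.

\bibitem[Priestley and Subba Rao(1969)]{PS69}
Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of
time-series. \emph{J. Roy. Statist. Soc. B} 31, 140--149.

\bibitem[Steele(1986)]{Ste86}
Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.} 14, 753--758.

\bibitem[Subba Rao(2016)]{SR16}
Subba Rao, S. (2016). Orthogonal samples for estimators in time series.
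arXiv:1611.00398.

\bibitem[von Sachs and Neumann(2000)]{SN00}
von Sachs, R. and Neumann, M. H. (2000). A wavelet-based test for stationarity.
\emph{J. Time Ser. Anal.} 21, 597--613.

\bibitem[Whittle(1960)]{Whi60}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in
independent variables. \emph{Theory Probab. Appl.} 5, 302--305.

\end{thebibliography}

\end{document}
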